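\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\Round}{\texttt{Round}}

\title{Learning Functions of Halfspaces with Massart Noise\\ Below the Square-Root Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning a Boolean function of $k$ halfspaces on $\cube$, with unrestricted weights and an arbitrary marginal, when the labels carry Massart noise of rate at most $\eta<1/2$. Even for a noiseless intersection of two halfspaces, the best published algorithms have complexity exponential in $\sqrt n$. For every fixed $k\ge2$, we show that error $\eta+\eps$ can be reached with
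\[
\exp\big(n^{(k-1)/(2k-1)}\,\mathrm{polylog}(n/\eps)\big)
\]
statistical queries of inverse tolerance bounded by the same quantity. For two halfspaces the exponent is $n^{1/3}$. The same bound holds for running time if the learner receives an advice string that depends on the marginal but not on the target or the noise. We do not know how to compute this string within the same time. The proof uses integer determinants to limit how thin a heavy slab can be, and the geometry of numbers to build a low-degree polynomial that concentrates on one cell of the unknown arrangement.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Massart noise is a model of label noise in which the flipping probability is bounded but may vary from point to point in an unknown way.

\begin{definition}[Learning with Massart Noise]
Let $\cC$ be a class of functions $\cube\to\{\pm1\}$ and let $0\le\eta<1/2$. A \emph{Massart distribution} $D$ for $f\in\cC$ draws $x$ from an arbitrary marginal $D_x$. It sets $y=-f(x)$ with an unknown probability $\eta(x)\le\eta$, and $y=f(x)$ otherwise. The learner knows $\eta$. The \emph{error} of a hypothesis $H$ is $\Pr_D[H(x)\ne y]$.
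\end{definition}

\paragraph{Background on Massart Noise.}
A single halfspace can be learned to error $\eta+\eps$ in polynomial time~\cite{DGT19}, and statistical query (SQ) lower bounds indicate that this is the right error to aim for~\cite{NT22}. Diakonikolas, Impagliazzo, Kane, Lei, Sorrell and Tzamos~\cite{DIK21} showed that a Massart weak learner for any class can be boosted to essentially this error. Their theorem leaves the task of finding weak learners for richer classes. They supplied one for unions of a few axis-aligned rectangles. A natural next step is to let the boundaries point in arbitrary directions.

\paragraph{Functions of Halfspaces.}
Let $\cC_k$ be the class of functions
\[
f(x)=F(\sign\, h_1(x),\dots,\sign\, h_k(x)),\qquad x\in\cube,
\]
where the $h_i$ are real affine functions and $F:\{\pm1\}^k\to\{\pm1\}$ is arbitrary. The complexity of learning $\cC_2$ is a long-standing open problem even without noise. Sherstov~\cite{She13} proved that an intersection of two halfspaces can have threshold degree $\Omega(n)$, so the usual polynomial method gives nothing. Alman, Patel and Servedio~\cite{APS26} recently found the first $2^{o(n)}$-time algorithm. It runs in time $2^{\tilde O(\sqrt n)}$ for fixed $k$.

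The square root comes from the margin $1/\sqrt n$ of a typical point in isotropic position. It is a real obstruction when there are many halfspaces: intersections of $\sqrt n$ of them have SQ complexity $2^{\Omega(\sqrt n)}$, even under a fixed marginal~\cite{KS07}. This leads to our question.

\begin{center}
\emph{Can a function of a few halfspaces be learned with an exponent below $\sqrt n$, and can this be done in the presence of Massart noise?}
\end{center}

\subsection{Our Results}

We give a positive answer in two models. Throughout, $k\ge2$ is fixed, $n\ge2$, $\eps\in(0,1/2)$, and constants in $O(\cdot)$ depend only on $k$. Put
\[
\kappa=\frac{k-1}{2k-1}=\frac12-\frac1{4k-2},\qquad N=\exp\big(O(n^{\kappa}\log^4(n/\eps))\big).
\]

\begin{theorem}[Main Result]\label{thm:sq}
There is a deterministic SQ algorithm that, for every Massart distribution for any $f\in\cC_k$, makes at most $N$ queries of tolerance $1/N$ and outputs a hypothesis of error at most $\eta+\eps$. The algorithm is told nothing about the marginal.
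\end{theorem}

Theorem~\ref{thm:sq} does not bound the computation between queries. The expensive computation does not need the labels, however, and it can be done once for all targets.

\begin{theorem}[Running Time under Every Marginal]\label{thm:time}
There is an algorithm with the following property. For every marginal $D_x$ and every $\eps$, there is an advice string of at most $N$ bits that depends only on $D_x$, $k$ and $\eps$. Given this string and examples from any Massart distribution with marginal $D_x$ for any $f\in\cC_k$, the algorithm runs in time $N$. With probability at least $0.99$ it outputs a hypothesis of error at most $\eta+\eps$ that can be evaluated in time $N$.
\end{theorem}

For two halfspaces and $\eps=1/\mathrm{poly}(n)$, both bounds are $2^{\tilde O(n^{1/3})}$. To our knowledge they are new even for $\eta=0$. They show that the exponent of~\cite{APS26} cannot be proved optimal on the cube by an SQ lower bound. Nor can it be proved optimal by a hardness result against non-uniform learners under a marginal that is independent of the target.

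Because the marginal is arbitrary, the theorems also apply to $d$-dimensional inputs with $b$-bit integer coordinates, with $n=db$.

\paragraph{What Is Not Proved.}
We do not obtain a distribution-free learner with running time $2^{n^{1/2-\Omega(1)}}$ and no advice. The missing step is an efficient version of Lemma~\ref{lem:tame}, which is a search problem on unlabeled data. Our proof also uses the integrality of the inputs, so it does not cover real inputs of unbounded precision.

\subsection{Overview of Techniques}

We look for a low-degree polynomial $q$ such that reweighting by $q^2$ puts almost all the mass on one sign pattern of $(h_1,\dots,h_k)$. Under this weight $f$ is nearly constant, so the labels have bias nearly $1-2\eta$. Linear algebra then finds a polynomial with such a bias, and one of its level sets becomes the next rule of a decision list.

The difficulty is that $|h_1|,\dots,|h_k|$ can each range over $\Theta(n\log n)$ binary scales, and one may be tiny wherever another is large. We deal with this in two steps.

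\paragraph{Reducing the Number of Scales.}
Suppose $h_i$ is smaller than its maximum by a factor $2^{\lambda}$ on a set $Z$ of noticeable mass. If the span of $Z$ misses the maximizer, then a linear function vanishes exactly on $Z$, and multiplying by it removes $Z$. Otherwise, restricting the domain to $Z$ lowers the largest determinant formed by its points by a factor of about $2^\lambda$. These determinants are positive integers of size $2^{O(n\log n)}$. So the second case occurs only $\tilde O(n/\lambda)$ times, whatever the target. After passing to a set of mass $2^{-\tilde O(n/\lambda)}$, only about $\lambda$ scales matter.

\paragraph{Isolating a Sign Pattern.}
Weight the points by a monomial $\prod_i h_i^{2u_i}$ with random exponents $u_i\approx t$. The logarithm of the total weight is a convex function of $u$. We show that it is typically almost linear on a needle of length about $\sqrt t$ and width about $\sqrt{t/\lambda}$, pointing along $u$. When $t\gg\lambda^{1-1/k}$, the needle contains a basis of $\Z^k$.

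Each basis vector gives a Laurent monomial in the $h_i$ whose absolute value is nearly constant under the weight, so its sign is easy to select with a polynomial. These $k$ signs determine the signs of the $h_i$. Balancing $n/\lambda$ against $\lambda^{1-1/k}$ gives the exponent $\kappa$.

\subsection{Comparison with Prior Work}

The closest work is~\cite{APS26}, which learns $\cC_k$ from noiseless examples in time $2^{\sqrt n(\log n)^{O(k)}}$. That algorithm needs no advice and works over $\R^n$, so our theorems do not subsume it. Lu~\cite{Lu26} obtains time $2^{O(\sqrt n)}$ for intersections of two halfspaces. With arbitrary label noise on the cube, Esfandiari and Hajiaghayi~\cite{EH27} obtain time $2^{O(n/\log\log n)}$. For polynomially bounded weights, rational approximation gives quasi-polynomial time~\cite{BRS95,KOS04}.

Several of our tools are borrowed. Outlier removal is due to~\cite{BFKV98,DV04}. Reaching error $\eta+\eps$ by repeatedly removing a region of small conditional error follows~\cite{DGT19}. We use this in place of the booster of~\cite{DIK21} because our regions already have the required error. Maintaining a guess for the unknown distribution by multiplicative weights follows Feldman~\cite{Fel17}. Playing an analytic upper bound on a determinant against its integrality is the idea behind the determinant method~\cite{BP89}. Section~\ref{sec:orthant} is in the spirit of Jarn\'ik's count of lattice points on convex curves~\cite{Jar26}.

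\subsection{Organization}

Section~\ref{sec:prelim} collects notation and standard tools. Section~\ref{sec:tame} reduces the number of scales, and Section~\ref{sec:orthant} isolates a sign pattern. Section~\ref{sec:alg} gives the algorithms and proves both theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Standard Facts}

We identify $x\in\cube$ with $(1,x)\in\Z^{n+1}$, so affine functions become linear. After a small shift of the thresholds, no $h_i$ vanishes on the cube. We write $\mu|X$ for $\mu$ conditioned on $X$.

Let $\cP_j$ be the space of polynomials of degree at most $j$ on the cube, and let $R_j=\dim\cP_j$. For $j\ge1$ we have $n+1\le R_j\le(n+1)^j$. A \emph{degree-$j$ threshold set} is a set $\{x:p(x)\ge0\}$ with $p\in\cP_j$. On a finite domain, strict inequalities give the same family.

A \emph{statistical query} of tolerance $\tau$ is a function $a:\cube\times\{\pm1\}\to[-1,1]$. It is answered by any number within $\tau$ of $\E_D[a]$~\cite{Kea98}. Running time counts real arithmetic operations, including square roots.

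\begin{fact}[Transference; see {\cite[Chapters V and VIII]{Cas59}}]\label{fact:transfer}
For every $k$ there is a constant $c_k$ with the following property. Let $\cK\subset\R^k$ be an origin-symmetric convex body, and suppose $\max_{z\in\cK}\langle\xi,z\rangle\ge A$ for every nonzero $\xi\in\Z^k$. Then $(c_k/A)\cK$ contains a basis of the lattice $\Z^k$.
\end{fact}

\begin{fact}[Uniform convergence~\cite{VC71,BEHW89}]\label{fact:vc}
Intersections of five degree-$j$ threshold sets, further intersected with a fixed set, form a class of VC dimension $O(R_j)$. With probability $1-\beta$, a sample of size $\mathrm{poly}(R_j,1/\tau,\log(1/\beta))$ gives every set in the class its true probability up to $\tau/2$.
\end{fact}

\subsection{Outlier Removal}

We need a version of outlier removal that treats two degrees at once. Put $B_j=48R_j^3$.

\begin{lemma}[Outlier removal]\label{lem:outlier}
Let $\nu$ be a distribution on $\cube$ and let $T\ge k$. There is an intersection $W$ of four degree-$2T$ threshold sets such that $\nu(W)\ge1/2$ and
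\begin{equation}\label{eq:outlier}
q(x)^2\le B_j\,\E_\nu[\one_Wq^2]\qquad\text{for all }j\in\{k,T\},\ q\in\cP_j,\ x\in W.
\end{equation}
It can be computed in time $\mathrm{poly}(|\mathrm{supp}\,\nu|,R_T)$.
\end{lemma}

\begin{proof}
Let $m_j(x)\in\{0,1\}^{R_j}$ list the multilinear monomials of degree at most $j$. Start with $Y=\{x:\nu(x)\ge2^{-n-2}\}$, which has mass at least $3/4$. For the current $Y$, put $\Sigma_j=\sum_{x\in Y}\nu(x)m_j(x)m_j(x)^\top$. While some $x\in Y$ and $j\in\{k,T\}$ satisfy $m_j(x)^\top\Sigma_j^+m_j(x)>B_j$, delete $x$ and charge it to $j$. Here $\Sigma_j^+$ is the pseudoinverse.

Fix $j$ and write $R=R_j$. Choose a basis of the range of $\Sigma_j$ among the vectors $m_j(x)$, $x\in Y$. Its Gram matrix has determinant at least $1$ and eigenvalues at most $R^2$. Hence every nonzero eigenvalue of $\Sigma_j$ is at least $\iota=2^{-n-2}R^{-2R}$.

The potential $\ln\det(\Sigma_j+\iota I)$ never increases, and it ranges over an interval of length at most $R\ln(2R/\iota)\le3R^3$. By the matrix determinant lemma, a deletion charged to $j$ lowers it by at least
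\[
\nu(x)\,m_j(x)^\top(\Sigma_j+\iota I)^{-1}m_j(x)\ge\nu(x)B_j/2.
\]
So the mass charged to each $j$ is at most $1/8$, and the final $Y$ has mass at least $1/2$.

For the final matrices, let $W$ consist of the points $x$ such that, for both values of $j$, the vector $m_j(x)$ lies in the range of $\Sigma_j$ and $m_j(x)^\top\Sigma_j^+m_j(x)\le B_j$. These are four quadratic inequalities in the monomials. We have $Y\subseteq W$, and Cauchy--Schwarz gives~\eqref{eq:outlier}.
\end{proof}

\section{Reducing the Number of Scales}\label{sec:tame}

For the rest of the paper, let $\lambda=2n^{1-\kappa}\log_2(n+1)$.

\begin{definition}[Thin Sections and Tame Sets]
A \emph{thin section} of $X\subseteq\cube$ is a set
\[
Z=\{x\in X\cap V:|h(x)|\le1\},
\]
where $V\subseteq\R^{n+1}$ is a subspace and $h$ is linear, such that $Z$ spans $V$ and $|h(x)|>2^\lambda$ for some $x\in X\cap V$. The set $X$ is \emph{$\rho$-tame} for a distribution $\mu$ if $\mu(X)>0$ and every thin section $Z$ of $X$ has $\mu(Z)<\rho\,\mu(X)$.
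\end{definition}

\subsection{Large Tame Sets Exist}

\begin{lemma}[Tame subset]\label{lem:tame}
Let $\mu(U)>0$ and $\rho\in(0,1)$. Starting from $U$ and passing to a thin section at most $n^\kappa$ times, one can reach a set $X$ that is $\rho$-tame for $\mu$ and has $\mu(X)\ge\rho^{n^\kappa}\mu(U)$.
\end{lemma}

\begin{proof}
For a linearly independent set $S$ of cube points, let $\Z S$ be the lattice it generates. Let $\ind(S)$ be the order of the group $(\spn(S)\cap\Z^{n+1})/\Z S$. This order is the greatest common divisor of the maximal minors of $S$. Hadamard's inequality therefore gives $1\le\ind(S)\le(n+1)^{(n+1)/2}$.

If $S\subseteq S'$ are independent, then $\Z S'\cap\spn(S)=\Z S$. So the group for $S$ embeds in the group for $S'$, and $\ind(S)\le\ind(S')$. Define
\[
\Phi(X)=\max\{\log_2\ind(S):S\subseteq X\text{ independent}\}.
\]
By the embedding, the maximum is attained at a basis of $\spn(X)$.

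Let $Z$ be a thin section of $X$, with associated $V$, $h$ and $x$. Let $S\subseteq Z$ be a basis of $V$ attaining $\Phi(Z)$, and write $x=\sum_{s\in S}\alpha_ss$. Then $2^\lambda<|h(x)|\le\sum_s|\alpha_s|$, so some $s$ has $|\alpha_s|\ge2^\lambda/(n+1)\ge2^{\lambda/2}$. Exchanging $s$ for $x$ multiplies the index by $|\alpha_s|$. Thus $\Phi(X)\ge\Phi(Z)+\lambda/2$.

Start with $X=U$. While $X$ is not $\rho$-tame, replace it by a thin section that keeps at least a $\rho$ fraction of its mass. The number of steps is at most $(n+1)\log_2(n+1)/\lambda\le n^\kappa$.
\end{proof}

\subsection{Balancing the Halfspaces}

Put $\rho_0=1/(2kB_k)$. On a tame set, a common multiplier makes all $k$ linear functions fairly large at the same point.

\begin{lemma}[Balancing]\label{lem:balance}
Let $X$ be $\rho_0$-tame for $\mu$ and let $\nu=\mu|X$. Let $W$ be given by Lemma~\ref{lem:outlier} for $\nu$, and put $Y=W\cap\mathrm{supp}\,\nu$. For any linear $h_1,\dots,h_k$ with no zeros on the cube, there are $g\in\cP_k$ and $x^*\in Y$ such that the functions $w_i=g^2h_i$ satisfy
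\[
|w_i(x^*)|\ge\frac{\max_Y|w_i|}{2^{\lambda+2}B_k}>0\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
We construct $g_i\in\cP_i$ so that the sets $G_i=\{x\in Y:g_i(x)\ne0\}$ are nonempty and decreasing. Let $g_0=1$. At step $i$, rescale $h_i$ by a positive constant so that $\max_{G_{i-1}}|h_i|=2^{\lambda+1}$. This does not affect the statement. Let $x_i$ attain the maximum, and put
\[
Z_i=\{x\in G_{i-1}:|h_i(x)|\le1\}.
\]

If $\nu(Z_i)<\rho_0$, set $g_i=g_{i-1}$. Otherwise let $V=\spn(Z_i)$. The set $\{x\in X\cap V:|h_i(x)|\le1\}$ contains $Z_i$. It therefore spans $V$ and is too heavy to be a thin section, which forces $x_i\notin V$. Choose a linear function $\ell$ that vanishes on $V$ but not at $x_i$, and set $g_i=g_{i-1}\ell$. Then $x_i\in G_i$ and $G_i\cap Z_i=\emptyset$.

Let $g=g_k$ and $a=\max_Yg^2>0$. By~\eqref{eq:outlier}, $\E_\nu[\one_Wg^2]\ge a/B_k$. So the set of $x\in Y$ with $g(x)^2\ge a/(2B_k)$ has mass at least $1/(2B_k)=k\rho_0$. Each $Z_i$ either misses this set or has mass less than $\rho_0$. Hence the set contains a point $x^*$ outside every $Z_i$.

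At this point $|w_i(x^*)|\ge a/(2B_k)$. On $Y$, the function $w_i$ vanishes outside $G_{i-1}$, so $\max_Y|w_i|\le2^{\lambda+1}a$.
\end{proof}

\section{Isolating a Sign Pattern}\label{sec:orthant}

For $u\in\Z^k$, write $w^u=\prod_iw_i^{u_i}$. This section proves the following lemma.

\begin{lemma}[Isolation]\label{lem:orthant}
There is a constant $C=C(k)$ with the following property. Let $\Lambda,M\ge1$ and $\delta\in(0,1/2)$, and let $t$ be a positive integer such that
\begin{equation}\label{eq:t}
k\ln(3t)\le M\le t\Lambda,\qquad t^{k+1}\ge C\ln^{2k}(1/\delta)\,M\Lambda^{k-1}.
\end{equation}
Put $I=\{1,\dots,3t\}^k$. Let $\nu$ be a measure of total mass at most $1$ on a finite set $Y$. Let $w_1,\dots,w_k:Y\to\R$ have the same zero set, and assume:
\begin{enumerate}
\item[(a)] some $x^*\in Y$ has $|w_i(x^*)|\ge e^{-\Lambda}\max_Y|w_i|>0$ for all $i$;
\item[(b)] $\max_Yw^{2u}\le e^M\int w^{2u}\,d\nu$ for all $u\in I$.
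\end{enumerate}
Then there are $s\in\{\pm1\}^k$ and finitely many $k$-variate polynomials $q,r_1,r_2,\dots$, with all exponent vectors in $I$, such that:
\begin{enumerate}
\item[(i)] $q(v)^2\le\sum_lr_l(v)^2$ for every $v\in(\R\setminus\{0\})^k$ with $\sign(v)\ne s$;
\item[(ii)] $\int q(w)^2\,d\nu>0$ and $\sum_l\int r_l(w)^2\,d\nu\le\delta\int q(w)^2\,d\nu$.
\end{enumerate}
\end{lemma}

Rescale so that $\max_Y|w_i|=1$ for each $i$, and discard the common zeros.

\subsection{A Convex Function}

By Carath\'eodory's theorem, some measure on at most $|I|+1\le2e^M$ points of $Y$ has the same total mass as $\nu$ and the same integrals of $w^{2u}$ for all $u\in I$. Delete its atoms of weight less than $e^{-2M}/4$. The deleted mass is at most $e^{-M}/2$, so by (b) each of these integrals loses at most half its value. The remaining weights $\omega_x$ are at least $e^{-4M}$ and sum to at most $1$.

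For $u\in\R^k$, define the following, with $x$ ranging over the remaining atoms:
\[
\varphi(u)=\ln\sum_x\omega_x\prod_i|w_i(x)|^{2u_i},\qquad
\psi(u)=\max_x\sum_i2u_i\ln|w_i(x)|.
\]
The function $\varphi$ is smooth, convex and nonincreasing in each coordinate, and $\varphi(0)\le0$. The function $\psi$ is positively homogeneous. Moreover,
\begin{align}
\psi(u)-4M&\le\varphi(u)\le\psi(u)&&(u\in\R^k),\label{eq:psi}\\
e^{\varphi(u)}&\le\int w^{2u}\,d\nu\le2e^{\varphi(u)}&&(u\in I).\label{eq:mom}
\end{align}

By (a), (b) and~\eqref{eq:mom},
\[
-\varphi(3t,\dots,3t)\le6kt\Lambda+M+\ln2\le8kt\Lambda.
\]
For $u\in[t/2,3t]^k$, convexity and monotonicity give $-\langle u,\nabla\varphi(u)\rangle\le\varphi(0)-\varphi(u)\le8kt\Lambda$. Hence
\begin{equation}\label{eq:grad}
0\le-\partial_i\varphi(u)\le16k\Lambda\qquad(u\in[t/2,3t]^k).
\end{equation}

\subsection{A Needle on Which the Function Is Almost Linear}

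Let $S_u(z)=\varphi(u+z)+\varphi(u-z)-2\varphi(u)\ge0$. Draw $u$ uniformly from $[t,2t]^k$. For a small constant $c=c(k)\le1/4$, set
\[
\alpha=c/\sqrt M,\qquad r=c\sqrt{t/\Lambda}.
\]
We use one elementary bound. If $\chi$ is smooth and convex, and $\chi'$ varies by at most $G$ on $[t-a,2t+a]$, then
\begin{equation}\label{eq:second}
\int_t^{2t}\big(\chi(s+a)+\chi(s-a)-2\chi(s)\big)\,ds\le a^2G.
\end{equation}
Indeed, the integrand equals $\int_{-a}^a(a-|b|)\chi''(s+b)\,db$.

\paragraph{Coordinate directions.}
Since $r\le t/2$, \eqref{eq:grad} and~\eqref{eq:second} give
\[
\E\,S_u(re_i)\le16k\Lambda r^2/t=16kc^2.
\]

\paragraph{The radial direction.}
Write $u=s\theta$ with $s=\|u\|_\infty\in[t,2t]$. Then $du=s^{k-1}\,ds\,d\theta$, and $\theta$ lies in a union of $k$ faces of $[0,1]^k$, of total area $k$.

Fix $\theta$. By~\eqref{eq:psi}, the convex function $\chi(s)=\varphi(s\theta)-s\psi(\theta)$ takes values in $[-4M,0]$ for all $s\ge0$. Therefore $-8M/t\le\chi'(s)\le0$ for $s\ge t/2$. The quantity $S_u(\alpha u)$ is the second difference of $\chi$ at $s$ with step $\alpha s\le2\alpha t\le t/2$. Second differences of a convex function increase with the step, so~\eqref{eq:second} gives
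\[
\E\,S_u(\alpha u)\le t^{-k}\cdot k(2t)^{k-1}\cdot(2\alpha t)^2\cdot\frac{8M}t=16k2^kc^2.
\]

Choose $c$ so that these $k+1$ expectations sum to at most $1/4$. With probability at least $3/4$, all $k+1$ second differences are then at most $1$. Let
\[
\cK=\mathrm{conv}\{\pm\alpha u,\pm re_1,\dots,\pm re_k\}.
\]
The function $S_u$ is even and convex, so on this event $S_u\le1$ throughout $\cK$. Since $\varphi$ lies above its tangent plane at $u$, we get
\begin{equation}\label{eq:flat}
0\le\varphi(u+z)-\varphi(u)-\langle\nabla\varphi(u),z\rangle\le1\qquad(z\in\cK).
\end{equation}
Note also that $u+\cK\subseteq[t/2,3t]^k$.

\subsection{A Lattice Basis in the Needle}

Let $m=\lceil\log_2(13k^22^k/\delta)\rceil$. Choose an integer $L=O(m)$ with $L\ge(k+1)m$ and
\begin{equation}\label{eq:L}
4^{km}(1+4^{-k})^{(k+1)m-L}\le2^{-m}.
\end{equation}
Put $A=c_kk(L+1)=O(\ln(1/\delta))$.

For $\xi\in\Z^k\setminus\{0\}$ we have $\max_{z\in\cK}\langle\xi,z\rangle=\max\{\alpha|\langle\xi,u\rangle|,\,r\|\xi\|_\infty\}$. This can be less than $A$ only if $\|\xi\|_\infty\le A/r$, and then it happens with probability at most $2A/(\alpha t\|\xi\|_\infty)$. There are $O(j^{k-1})$ vectors with $\|\xi\|_\infty=j$. So the probability that it happens for some $\xi$ is
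\[
O\Big(\frac{A^k}{\alpha t\,r^{k-1}}\Big)=O\Big(A^k\sqrt{M\Lambda^{k-1}/t^{k+1}}\Big).
\]
By~\eqref{eq:t}, this is at most $1/2$ when $C$ is large.

Fix a $u$ that avoids this event and satisfies~\eqref{eq:flat}. Fact~\ref{fact:transfer} gives a basis $v_1,\dots,v_k$ of $\Z^k$ inside $\cK/(k(L+1))$. Round the coordinates of $u$ in this basis to obtain $u'\in\Z^k$. Then
\begin{equation}\label{eq:box}
u'+\sum_ja_jv_j\in(u+\cK)\cap I\qquad\text{for all integers }|a_j|\le L.
\end{equation}

\subsection{The Polynomials}

Define the Laurent monomials $z_j=e^{-\langle\nabla\varphi(u),v_j\rangle/2}\,w^{v_j}$. Let $\pi$ be the probability measure proportional to $w^{2u'}\nu$. Equations~\eqref{eq:mom}, \eqref{eq:flat} and~\eqref{eq:box} give $\E_\pi[z_j^{\pm2L}]\le2e<6$. So the variable $\Gamma=\max_j\max\{z_j^2,z_j^{-2}\}\ge1$ satisfies $\E_\pi[\Gamma^L]\le12k$.

For $\sigma\in\{\pm1\}^k$, put
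\[
q_\sigma=w^{u'}\prod_j(1+\sigma_jz_j)^m,\qquad
\Delta=\sum_j(1-z_j^2)^{2m}\prod_{i\ne j}(2+2z_i^2)^m.
\]
By~\eqref{eq:box}, $q_\sigma$ is a polynomial in $w$ with exponents in $I$. Expanding the products over $i\ne j$, and using $L\ge2m$, we can write $w^{2u'}\Delta=\sum_lr_l^2$ for polynomials $r_l$ with exponents in $I$.

\paragraph{Proof of (i).}
If $\sign(z_j)\ne\sigma_j$, then $(1+\sigma_jz_j)^2=(1-|z_j|)^2\le(1-z_j^2)^2$. Also $(1+\sigma_iz_i)^2\le2+2z_i^2$ always. Thus $q_\sigma^2\le\sum_lr_l^2$ whenever $\sign(z)\ne\sigma$. The matrix with rows $v_j$ is invertible modulo $2$. So $\sign(z)=\sigma$ holds for exactly one sign pattern $s$ of $w$. This proves (i) for $q=q_\sigma$, for every $\sigma$.

\paragraph{Proof of (ii).}
At each point, the choice $\sigma=\sign(z)$ gives $q_\sigma^2\ge w^{2u'}$. Hence some fixed $\sigma$ has
\[
\int q_\sigma^2\,d\nu\ge2^{-k}\int w^{2u'}d\nu>0.
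\]
On the other hand, $\Delta\le k(\Gamma-1)^{2m}(4\Gamma)^{(k-1)m}$. If $\Gamma\le1+4^{-k}$, this is at most $k2^{-m}$. Otherwise it is at most $k4^{km}\Gamma^{(k+1)m}\le k2^{-m}\Gamma^L$, by~\eqref{eq:L}. Therefore
\[
\E_\pi[\Delta]\le13k^22^{-m}\le2^{-k}\delta,
\]
which gives (ii). This completes the proof of Lemma~\ref{lem:orthant}.\qed

\section{The Learning Algorithms}\label{sec:alg}

\subsection{Structural Theorem}

Let $\delta=\eps/32$. For a large constant $C_1$ and a still larger constant $C_2$, set
\begin{align*}
\Lambda&=C_1n^{1-\kappa}\ln(n+1),& t&=\lceil C_2n^\kappa\ln(n+1)\ln^2(1/\delta)\rceil,\\
T&=3k(2k+1)t,& M&=10T\ln(n+1).
\end{align*}
Then $e^\Lambda\ge2^{\lambda+2}B_k$ and $e^M\ge B_T$. Condition~\eqref{eq:t} holds because $(1-\kappa)(k-1)=\kappa k$.

\begin{theorem}[Structural Theorem]\label{thm:struct}
Let $X$ be $\rho_0$-tame for $\mu$, let $\nu=\mu|X$, and let $W$ be given by Lemma~\ref{lem:outlier} for $\nu$ and $T$. For every $f\in\cC_k$ there are $b\in\{\pm1\}$ and $q,r_1,r_2,\ldots\in\cP_T$ such that
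\[
\E_\nu[\one_Wq^2]=1,\qquad\sum_l\E_\nu[\one_Wr_l^2]\le\delta,
\]
and $q^2\one[f\ne b]\le\sum_lr_l^2$ at every point of the cube.
\end{theorem}

\begin{proof}
Take $Y$ and $w_i=g^2h_i$ from Lemma~\ref{lem:balance}. The $w_i$ have degree at most $2k+1$ and the same zero set. They satisfy hypothesis (a) of Lemma~\ref{lem:orthant}. Since $w^u\in\cP_T$ for $u\in I$, hypothesis (b) follows from~\eqref{eq:outlier}.

Apply that lemma to the restriction of $\nu$ to $Y$. Substitute $w(x)$ into the polynomials, rescale them by a common factor, and let $b=F(s)$. Where $g=0$ we have $q=0$. Where $g\ne0$ we have $\sign\,w_i=\sign\,h_i$, so $f\ne b$ implies $\sign(w)\ne s$.
\end{proof}

The last inequality holds on the whole cube. This lets us use the theorem when $\mu$ is only a guess for $D_x$.

\subsection{One Round}

Write $R=R_T$ and $B=B_T$, and set
\[
\rho=\frac{\eps\rho_0}{32},\qquad p=\frac{\eps^2\rho^{n^\kappa}}{64},\qquad\tau=\frac{\rho p}{100BR},\qquad\gamma=1-2\eta-\eps.
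\]
Each of $R_{2T}$, $B$, $1/p$ and $1/\tau$ is at most $\exp(O(n^\kappa\log^4(n/\eps)))$.

A \emph{witness} against $\mu$ is a function $a:\cube\to[-1,1]$ with $\E_D[a]-\E_\mu[a]>\tau$. A \emph{rule} is a pair $(G,b)$, with $G\subseteq\cube$ and $b\in\{\pm1\}$, such that
\[
D_x(G)\ge\frac{\eps p}{8B},\qquad\Pr_D[y\ne b\mid x\in G]\le\eta+\frac\eps2.
\]

\paragraph{Routine $\Round(\mu,X)$.}
\begin{enumerate}
\item Compute $W$ for $\nu=\mu|X$ by Lemma~\ref{lem:outlier}, and replace $W$ by $W\cap X$.
\item Compute an orthonormal basis $\phi_1,\phi_2,\dots$ of the restrictions of $\cP_T$ to $W$, for the norm $\|q\|^2=\E_\nu[\one_Wq^2]$.
\item Query all $a_{ij}=\one_W\phi_i\phi_j/B$ and all $ya_{ij}$ with tolerance $\tau$. If the answer for some $a_{ij}$ differs from $\E_\mu[a_{ij}]$ by more than $2\tau$, return $\pm a_{ij}$, with the sign of the difference.
\item From the answers, form estimates $\widehat Q_{\pm1}$ of the quadratic forms
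\[
Q_b(q)=\E_D[\one_W(by-\gamma)q^2]/\mu(X).
\]
By Gaussian elimination, find $b$ and $q$ with $\|q\|=1$ and $\widehat Q_b(q)>3\eps/4$.
\item For $1\le j\le8B/\eps$, let $G_j=\{x\in W:q(x)^2\ge j\eps/8\}$, and query $\one_{G_j}(by-\gamma)/2$ with tolerance $\tau$. Return $(G_j,b)$ for the $j$ with the largest answer.
\end{enumerate}

By~\eqref{eq:outlier}, $\|\cdot\|$ is indeed a norm on these restrictions, and $q^2\le B\|q\|^2$ on $W$. Since $|\gamma|\le1$, all queries take values in $[-1,1]$.

\begin{lemma}[Progress]\label{lem:round}
If $X$ is $\rho_0$-tame for $\mu$ and $\mu(X)\ge p$, then $\Round(\mu,X)$ returns either a witness against $\mu$ or a rule $(G,b)$ with $G\subseteq X$.
\end{lemma}

\begin{proof}
A function returned in Step~3 is a witness. Otherwise $|\E_D[a_{ij}]-\E_\mu[a_{ij}]|\le3\tau$ for all $i,j$. Put $\zeta=3\tau BR/\mu(X)\le0.03\eps$. An $R\times R$ matrix has operator norm at most $R$ times its largest entry in absolute value. So for all $q\in\cP_T$,
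\begin{equation}\label{eq:forms}
\Big|\frac{\E_D[\one_Wq^2]}{\mu(X)}-\|q\|^2\Big|\le\zeta\|q\|^2,\qquad|\widehat Q_b(q)-Q_b(q)|\le\zeta\|q\|^2.
\end{equation}

Take $b,q,r_l$ from Theorem~\ref{thm:struct}. The Massart condition gives
\[
b\,\E[y\mid x]-\gamma\ge\eps-2\cdot\one[f(x)\ne b].
\]
Multiply by $\one_Wq^2$ and apply~\eqref{eq:forms} to $q$ and to each $r_l$. This yields
\[
Q_b(q)\ge\eps(1-\zeta)-2\delta(1+\zeta)\ge0.9\eps.
\]
So Step~4 succeeds. From now on $(b,q)$ denotes the pair it finds, which satisfies $Q_b(q)\ge0.7\eps$.

On $W$, the function $q^2$ is within $\eps/8$ of $(\eps/8)\sum_j\one_{G_j}$. Applying~\eqref{eq:forms} to the constant $1$ gives $D_x(W)\le1.03\mu(X)$. Hence
\[
\frac\eps8\sum_j\E_D[\one_{G_j}(by-\gamma)]\ge(0.7-0.26)\,\eps\mu(X).
\]
There are at most $8B/\eps$ terms, so one of the expectations is at least $0.4\eps\mu(X)/B$. The returned set $G$ therefore satisfies
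\[
\E_D[\one_G(by-\gamma)]\ge0.4\eps\mu(X)/B-4\tau\ge\eps p/(4B).
\]
Since $|by-\gamma|\le2$, this gives $D_x(G)\ge\eps p/(8B)$. It also gives $\E[by\mid x\in G]\ge\gamma$, so the conditional error is at most $(1-\gamma)/2=\eta+\eps/2$.
\end{proof}

\subsection{Putting Everything Together}

Both algorithms collect disjoint rules until the uncovered mass is at most $\eps/2$. There can be at most $8B/(\eps p)$ such rules. The hypothesis predicts $b$ on $G$ for each rule $(G,b)$, and predicts $1$ elsewhere. Its error is at most $\eta+\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Maintain the uncovered set $U$, initially the whole cube, and a guess $\mu$, initially uniform. In each iteration, query $\one_U$ with tolerance $\tau$ and proceed as follows.
\begin{itemize}
\item If the answer is at most $\eps/4$, stop. Then $D_x(U)\le\eps/2$.
\item Otherwise, if the answer differs from $\mu(U)$ by more than $2\tau$, one of $\pm\one_U$ is a witness.
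\item Otherwise $\mu(U)\ge\eps/8$. Lemma~\ref{lem:tame} gives a set $X\subseteq U$ with $\mu(X)\ge p$ that is $\rho$-tame for $\mu$, and hence $\rho_0$-tame. Finding it takes no queries. Run $\Round(\mu,X)$.
\end{itemize}
When a rule $(G,b)$ is found, record it and remove $G$ from $U$. When a witness $a$ is found, replace $\mu$ by the distribution proportional to $\mu e^{\tau a}$. By Hoeffding's lemma, this changes $\mathrm{KL}(D_x\|\mu)$ by
\[
\ln\E_\mu[e^{\tau a}]-\tau\E_D[a]\le\tau(\E_\mu[a]-\E_D[a])+\tau^2/2\le-\tau^2/2.
\]
The divergence starts at no more than $n\ln2$, so there are at most $2n/\tau^2$ witnesses. Each iteration makes $O(R^2+B/\eps)$ queries. The total is at most $N$, for a suitable constant in its exponent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\emph{The advice.} Apply Lemma~\ref{lem:tame} to $D_x$ with parameter $\rho$, remove the resulting set, and repeat until the remaining mass is at most $\eps/4$. This produces disjoint cells $X_1,X_2,\dots$. Each is $\rho$-tame for $D_x$ and has mass
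\[
d_i=D_x(X_i)\ge(\eps/4)\rho^{n^\kappa}=16p/\eps.
\]

Given the earlier cells, each cell is specified by at most $n^\kappa$ subspaces and slabs. A subspace is described by a basis of cube points. A slab is an intersection of two halfspaces, and on the cube each has integer weights of $O(n\log n)$ bits~\cite{Mur71}. The advice lists these descriptions, together with a power of two $d_i'\in[d_i/2,d_i]$ for each cell. Its length is $\mathrm{poly}(n,1/p)$.

\emph{The learner.} Treat the cells one at a time. For cell $i$, start with $U=X_i$. In each iteration, draw a fresh sample from $D_x$ and let $\mu$ be its empirical distribution. If $\mu(U)<\eps d_i'/8$, move to the next cell. Otherwise run $\Round(\mu,U)$, answering its queries with fresh labeled examples. Record the rule it returns and remove the rule's set from $U$. Abort if no rule is returned or if the number of rules exceeds $8B/(\eps p)$.

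\emph{Correctness.} Use samples of size $\mathrm{poly}(R_{2T},1/\tau)$. By Fact~\ref{fact:vc}, Hoeffding's inequality and a union bound, the following holds in all iterations with probability at least $0.99$. Every query is answered within $\tau$, and $\mu$ agrees with $D_x$ up to $\tau/2$ on every intersection of the current $U$ with five degree-$2T$ threshold sets. Assume this event.

Whenever $\Round$ is called, $\mu(U)\ge\eps d_i/16\ge p$. Let $Z$ be a thin section of $U$. The same subspace and linear function define a thin section of $X_i$ that contains $Z$, so $D_x(Z)<\rho d_i$. The set $Z$ is cut out of $U$ by two degree-$2$ threshold sets. Therefore
\[
\mu(Z)<\rho d_i+\tau\le2\rho d_i\le\rho_0\,\mu(U).
\]
Thus $U$ is $\rho_0$-tame for $\mu$, and Lemma~\ref{lem:round} applies.

For $s\ge0$, each set $\{\pm a_{jl}>s\}$ is an intersection of $U$ with five degree-$2T$ threshold sets. Integrating over $s\in[0,1]$ gives $|\E_\mu[a_{jl}]-\E_D[a_{jl}]|\le\tau$. So Step~3 never returns, and every call produces a rule.

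When the learner leaves cell $i$, its uncovered part has mass at most $\eps d_i/8+\tau\le\eps d_i/4$. Together with the points outside all cells, the uncovered mass is at most $\eps/2$.

\emph{Running time.} The number of iterations, the sample sizes, the linear algebra and the membership tests are all polynomial in $R_{2T}$ and $1/\tau$. So is the cost of evaluating the hypothesis. All of these are at most $N$.
\end{proof}

\end{document}
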